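# How Many Gradient Computations Can Be Saved? Near-Tight Bounds for Finding Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far curvature computations can replace gradient computations in high-dimensional nonconvex optimization. For functions with Lipschitz gradient and Hessian, we prove that a randomized algorithm that finds an $\epsilon$-stationary point with $G$ gradient evaluations needs $\widetilde\Omega(\epsilon^{-2}G^{-1/3})$ further queries, for all $G$ up to nearly $\epsilon^{-3/2}$. This holds even if each further query returns the function value and the whole Hessian. Deterministic algorithms need $\widetilde\Omega(\epsilon^{-3}/G)$ such queries. We give algorithms that match both bounds, and the randomized one finds an approximate local minimum. In particular, within the standard budget of $\widetilde O(\epsilon^{-7/4})$ Hessian-vector products, $\widetilde\Theta(\epsilon^{-3/4})$ gradients are necessary and sufficient, which is the square root of the number used by Newton-type methods. With a single gradient, the optimal number of products is $\widetilde\Theta(\epsilon^{-2})$. The lower bounds rest on a random field whose gradient is hard to recover from its values and higher derivatives.

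## 1 Introduction

We study the oracle complexity of the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1.1}$$

where $f$ may be nonconvex, its gradient is $L$-Lipschitz, and its Hessian is $\rho$-Lipschitz. The goal is an approximate local minimum, meaning a point with

$$\|\nabla f(\mathbf x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\epsilon_H. \tag{1.2}$$

A point that satisfies the first condition is called $\epsilon$-stationary. In informal statements we fix the other parameters and take $\epsilon_H=4\sqrt{\rho\epsilon}$.

Methods for (1.2) spend two resources: gradients and curvature computations. Yu, Zou and Gu (2017) asked how much of each can be saved. Their algorithm GOSE searches for negative curvature only where the gradient is small, and leaves such a region in one step. Elsewhere it runs an accelerated gradient method, so it may use $\widetilde O(\epsilon^{-7/4})$ gradients. The total number of gradients and Hessian-vector products is now known to be $\Omega(\epsilon^{-7/4})$ in the worst case (D. Zhou, 2026; Zhang et al., 2026; Q. Zhou, 2026).

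These bounds do not say how many of the queries have to be gradients. Newton-type methods use one gradient per outer iteration, hence $O(\epsilon^{-3/2})$ in all, and do the remaining work with Hessian-vector products (Agarwal et al., 2017; Royer et al., 2020). This count looks optimal in view of the $\Omega(\epsilon^{-3/2})$ bound of Carmon et al. (2020). However, that bound concerns an oracle that returns all derivatives together, and places no limit on the gradient count alone. The gradient half of the question of Yu et al. (2017) is therefore still open: given a budget of curvature computations, how few gradients suffice?

In this paper, we answer this question up to logarithmic factors. With $G$ gradients and $K$ curvature queries, the optimal trade-off is

$$G\,K^3=\widetilde\Theta(\epsilon^{-6})\ \ \text{(randomized)},\qquad G\,K=\widetilde\Theta(\epsilon^{-3})\ \ \text{(deterministic)}.$$

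**Our Contributions** The main results are the following.

- We prove the lower bounds in both trade-offs for arbitrary adaptive algorithms (Theorem 4.5). They hold already for $\epsilon$-stationary points, and even if a curvature query returns every term of the Taylor expansion except the linear one.

- We give a variant of GOSE that matches them and uses no function values (Theorem 5.4). It needs only $O(\epsilon^{-3/4})$ gradients alongside $\widetilde O(\epsilon^{-7/4})$ Hessian-vector products, and it still leaves each small gradient region in one step.

- We obtain a polynomial separation between randomized and deterministic algorithms for stationary points. Randomization does not reduce the total query count, but at that count it reduces the number of gradients from $\widetilde\Theta(\epsilon^{-5/4})$ to $\widetilde\Theta(\epsilon^{-3/4})$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the lower bounds, Section 5 presents the algorithm, and Section 6 concludes. The proofs are in the appendices.

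**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $[n]=\{1,\dots,n\}$. The norm of a symmetric tensor $\mathbf A$ equals $\sup_{\|\mathbf v\|\le1}|\mathbf A[\mathbf v,\dots,\mathbf v]|$. The letters $c,C$ denote positive universal constants, which may change between occurrences unless they carry a subscript. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. These include $\log d$ only in the cost of finding negative curvature.

## 2 Related Work

Three lines of work bear on our question, and we take them in turn.

### 2.1 Upper Bounds

Cubic regularization (Nesterov and Polyak, 2006) uses $O(\epsilon^{-3/2})$ gradients and Hessians. FastCubic (Agarwal et al., 2017) and Newton-CG (Royer et al., 2020) replace the Hessians by $\widetilde O(\epsilon^{-7/4})$ Hessian-vector products. Li and Lin (2023) find a stationary point with $O(\epsilon^{-7/4})$ gradients alone. Lazy Hessian methods save Hessians by spending more gradients (Doikov et al., 2023; Adil et al., 2025; Chen et al., 2025). We study the exchange in the opposite direction. Gratton et al. (2023) attain the rate $O(\epsilon^{-3/2})$ without function values, but evaluate a gradient in every iteration.

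### 2.2 Lower Bounds

The bound $\Omega(\epsilon^{-7/4})$ was proved by D. Zhou (2026) for deterministic first-order methods, by Zhang et al. (2026) for randomized ones, and by Q. Zhou (2026) with Hessian-vector products. The work closest to ours is that of Wu et al. (2026), who determine the optimal trade-off when Hessians are scarce. Their Hessian query also returns the gradient, so their bound does not address scarce gradients.

We borrow three devices from this literature. Chains of hidden directions with flat gates come from Carmon et al. (2020). Coupling the true oracle with a truncated one is used, for example, by Zhang et al. (2026). Perturbations supported on small balls with hidden centers appear in Wu et al. (2026). The new ingredients are a field that hides its own gradient, and a chain that forces the algorithm to learn this gradient at many distant points.

### 2.3 Integrating Derivatives

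Lipschitz functions can be integrated from $n$ samples with error of order $n^{-3/2}$ by randomized rules and $n^{-1}$ by deterministic ones, and both rates are optimal (Bakhvalov, 1959). The stratified rule that we use is classical (Haber, 1966). Our field extends Bakhvalov's construction with many small bumps, which handles one fixed path of integration. In optimization, Arjevani et al. (2020) track the gradient by summing stochastic Hessian-vector products along the trajectory. Q. Zhou (2026) schedules full gradients of a finite sum by path length. H. Zhou et al. (2026) recover function increments from gradients by randomized quadrature. Our algorithm combines these ideas with the two regions of Yu et al. (2017).

Table 1 compares the resulting counts.

Table 1: Oracle calls for $\epsilon_H=4\sqrt{\rho\epsilon}$. Here $N_\epsilon$ counts entries into the small gradient region. An entry marked $\widetilde\Theta$ is optimal given the other budget in its row.

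| Method | Output | Gradients | Hessian-vector products |
|---|---|---|---|
| GOSE (Yu et al., 2017) | local minimum | $\widetilde O(\epsilon^{-7/4})$ | $\widetilde O(\epsilon^{-1/4}\min\{\epsilon^{-3/2},N_\epsilon\})$ |
| FastCubic, Newton-CG | local minimum | $O(\epsilon^{-3/2})$ | $\widetilde O(\epsilon^{-7/4})$ |
| This paper, randomized | local minimum | $\widetilde\Theta(\epsilon^{-3/4})$ | $\widetilde O(\epsilon^{-7/4})$ |
| This paper, randomized | local minimum | $1$ | $\widetilde\Theta(\epsilon^{-2})$ |
| This paper, deterministic | stationary point | $\widetilde\Theta(\epsilon^{-5/4})$ | $O(\epsilon^{-7/4})$ |
| This paper, deterministic | stationary point | $1$ | $\widetilde\Theta(\epsilon^{-3})$ |

## 3 Preliminary Definitions

**Definition 3.1** (Function Class). The class $\mathcal F_d$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian, and $f(\mathbf 0)-\inf f\le\Delta_f$. We set

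$$T=\frac{\Delta_f\,\rho^{1/2}}{\epsilon^{3/2}},\qquad\kappa=\frac{L}{\sqrt{\rho\epsilon}}.$$

Thus $T$ is of order $\epsilon^{-3/2}$, and $T\sqrt\kappa$ is of order $\epsilon^{-7/4}$.

**Definition 3.2** (Queries). A *curvature query* at $\mathbf x$ returns $f(\mathbf x)$ and $\nabla^2f(\mathbf x)$. A *gradient query* returns these together with $\nabla f(\mathbf x)$.

One curvature query gives all Hessian-vector products at $\mathbf x$, and it gives an exact negative curvature direction if there is one.

**Definition 3.3** (Algorithms). A $(G,K)$-*algorithm* makes at most $G$ gradient queries and $K$ curvature queries, whatever answers it receives, and then outputs a point. The type and location of each query, and the output, are measurable functions of the earlier answers and of a random seed. A deterministic algorithm has no seed.

As in Yu et al. (2017), $\mathbb T_g$ and $\mathbb T_h$ denote the costs of a gradient and of a Hessian-vector product. We do not assume that they are comparable.

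## 4 Lower Bounds on Gradient Computations

We first explain the exponents, then construct the hard instance, and finally state its properties and the lower bounds.

### 4.1 Key Idea

Normalize $\epsilon=\rho=1$. A descent path can have length $T$, so an algorithm with $G$ gradients may have to travel a distance $D\approx T/G$ without one. Integrating $n$ random samples of the Hessian over this distance gives the gradient with error about $D^2/n^{3/2}$. Constant error then requires $n\approx D^{4/3}$, which suggests $K\approx Gn\approx T^{4/3}G^{-1/3}$. For deterministic samples the error is $D^2/n$, which suggests $K\approx T^2/G$. A proof has to overcome three obstacles.

**Shortcuts.** The algorithm can integrate along any path, and in the usual chain instances the whole trajectory has diameter only $O(\sqrt T)$. We make the trajectory pass through checkpoints spaced at distance $D$ along a straight line, and we make the Hessian rough everywhere.

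**Leaks.** If a hidden function is multiplied by a cutoff, the product rule places its gradient in the Hessian. Our rough field is therefore added to the objective without any cutoff. It affects the rest of the instance only by shifting the bottom of a well at each checkpoint.

**Function values.** Exact values reveal directional derivatives, so a hidden slope of low dimension is easy to find. We spread the slope over more than $K$ dimensions. Averaging ridge functions over all sign vectors achieves this at only a logarithmic cost in smoothness.

### 4.2 Hard Instance

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. Let $\alpha=1/2$ for randomized algorithms and $\alpha=1$ for deterministic ones. Given $G\ge1$, a real $R\ge40$ and an integer $n\ge R^6$, set

$$S=5G,\qquad k=15nG,\qquad\tau=(R/n^\alpha)^{1/2},\qquad D=3n\tau,\qquad Y=RD. \tag{4.1}$$

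Then $\tau\le1/R$ and $D\ge2R$. There are $S$ stages, and the checkpoint of stage $s$ is $\mathbf c_s=sD\mathbf e_1\in\mathbb R^k$.

**The field.** Let $\mathcal W=\{\mathbf w\in\{\pm1\}^k:w_1=1\}$ and $m=|\mathcal W|$. Write $\mathbb E_{\mathbf w}$ for the average over $\mathcal W$, so that $\mathbb E_{\mathbf w}\mathbf w\mathbf w^\top=\mathbf I$. Consider the smoothed tent

$$\varphi(t)=\int_{t-n}^{t}\chi(u)\,du-\int_{t-2n}^{t-n}\chi(u)\,du.$$

Take real coefficients $\xi_{\mathbf w,s,i}$ for $\mathbf w\in\mathcal W$, $s\in[S]$, $i\in[n]$, and extend them to $s\in\mathbb Z$ with period $S$. Each stage has $mn$ coefficients. Define

$$\Xi(\mathbf x)=\frac1{mn}\sum_{\mathbf w\in\mathcal W}\sum_{s\in\mathbb Z}\sum_{i=1}^n\xi_{\mathbf w,s,i}\,\varphi\big(\langle\mathbf w,\mathbf x\rangle-3ns+i\big),\qquad\Phi(\mathbf x)=\tau\,\Xi(\mathbf x/\tau). \tag{4.2}$$

We call $\boldsymbol\xi$ *admissible* if, on all of $\mathbb R^k$,

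$$|\Xi|\le Rn,\qquad\|\nabla\Xi\|\le R/4,\qquad\|\nabla^2\Xi\|\le Rn^{-\alpha},\qquad\|\nabla^3\Xi\|\le Rn^{-\alpha}. \tag{4.3}$$

By (4.1), admissible coefficients give

$$|\Phi|\le Y,\qquad\|\nabla\Phi\|\le R/4,\qquad\|\nabla^2\Phi\|\le1/R,\qquad\|\nabla^3\Phi\|\le1. \tag{4.4}$$

**Wells and locks.** Let $h$ satisfy $h(0)=h'(0)=0$ and $h''(t)=\chi(2-|t|/R)$. Then $h(t)=t^2/2$ for $|t|\le R$, and $R\le|h'(t)|\le2R$ for $|t|\ge R$. For $\mathbf x=(x_1,\mathbf x')\in\mathbb R^k$, put

$$W_s(\mathbf x)=h(x_1-sD)+h(\|\mathbf x'\|),\qquad\mathbf p_s=\mathbf c_s-\nabla\Phi(\mathbf c_s),\qquad\psi_s(\mathbf x)=\chi\big(2-\|\mathbf x-\mathbf p_s\|/10\big).$$

The *lock* $\psi_s$ is a bump of radius $20$. Its center $\mathbf p_s$ approximates the minimizer of $W_s+\Phi$.

**Keys.** Stage $s$ has a variable $\mathbf z_s\in\mathbb R^k$ and a *key* $\mathbf u_s\in\{\pm k^{-1/2}\}^k$. Its progress is measured by

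$$y_s=2\langle\mathbf u_s,\mathbf z_s\rangle-q(\mathbf z_s),\qquad\text{where }q(\mathbf z)=\sqrt{1+\|\mathbf z\|^2}-1.$$

By convention $y_0=3$ and $y_{S+1}=0$. We use three scalar functions:

$$a(y)=\chi\Big(\frac{y-2}{Y}\Big),\qquad\sigma(y)=-6\int_{-\infty}^y\chi(t-1)\chi(Y+3-t)\,dt,\qquad\omega(y)=-2\int_{-\infty}^y\chi(t+2)\chi(3-t)\,dt.$$

**The objective.** For $s\in[S]$, define the gate and the link

$$\Gamma_s=\chi(y_{s-1}-2)\,\psi_s(\mathbf x)+\chi(y_{s+1}-1),\qquad E_s=\sigma(y_s)+a(y_s)\big(W_{s+1}(\mathbf x)-W_s(\mathbf x)\big)+\Gamma_s\,\omega(y_s).$$

The hard instance is the $C^\infty$ function on $\mathbb R^{k(S+1)}$ given by

$$F(\mathbf x,\mathbf z_1,\dots,\mathbf z_S)=\Phi(\mathbf x)+W_1(\mathbf x)+\sum_{s=1}^Sq(\mathbf z_s)+\sum_{s=1}^SE_s. \tag{4.5}$$

Along the intended descent path, $\mathbf x$ settles near $\mathbf p_s$, which opens the gate and reveals $\mathbf u_s$. The terms $\omega$ and $\sigma$ then drive $y_s$ upward. This replaces the well $W_s$ by $W_{s+1}$ and pulls $\mathbf x$ to the next checkpoint. The second term of $\Gamma_s$ excludes stationary points at which a stage has been skipped.

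### 4.3 Complexity Analysis

The first lemma shows that the Hessian of the field involves $n$ times fewer coefficients than its gradient.

**Lemma 4.1.** Every $\mathbf x\in\mathbb R^k$ determines, independently of $\boldsymbol\xi$, a pair $(s_{\mathbf w},i_{\mathbf w})\in[S]\times[n]$ for each $\mathbf w\in\mathcal W$, with the following properties.

- $\Phi(\mathbf x)$ and $\nabla\Phi(\mathbf x)$ depend only on the $mn$ coefficients $\xi_{\mathbf w,s_{\mathbf w},i}$, where $\mathbf w\in\mathcal W$ and $i\in[n]$.
- For $p\ge2$, $\nabla^p\Phi(\mathbf x)$ depends only on the $m$ coefficients $\xi_{\mathbf w,s_{\mathbf w},i_{\mathbf w}}$.

Moreover, for every $s\in[S]$,

$$\nabla\Phi(\mathbf c_s)=\frac1{mn}\sum_{\mathbf w,i}\xi_{\mathbf w,s,i}\,\mathbf w. \tag{4.6}$$

Next, $F$ is smooth and has a large gradient until the last stage is reached.

**Lemma 4.2.** There is a universal $C_0\ge1$ such that, for all admissible $\boldsymbol\xi$ and all keys:

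1. $\|\nabla^2F\|\le C_0$ and $\|\nabla^3F\|\le C_0$ everywhere;
2. $F(\mathbf 0)-\inf F\le13SY$;
3. $\|\nabla F\|>1/4$ at every point with $y_S<2$.

The following two lemmas show that the last stage is out of reach. In both, $C_1$ is a sufficiently large universal constant.

**Lemma 4.3.** Let $\alpha=1/2$, $R\ge C_1\sqrt{\log k}$ and $K\le nG$. For every $(G,K)$-algorithm there are keys and an admissible $\boldsymbol\xi$ such that its output on $F$ has $y_S<1$ with probability at least $4/5$.

**Lemma 4.4.** Let $\alpha=1$, $R\ge C_1\sqrt{\log k}$ and $K\le nG$. For every deterministic $(G,K)$-algorithm there are keys and an admissible $\boldsymbol\xi$ such that its output on $F$ has $y_S<1$.

Rescaling $F$ gives our main result.

**Theorem 4.5.** There are universal constants $c,C>0$ such that the following hold whenever $T\ge C$, $\kappa\ge C$, $d\ge T^2$ and $1\le G\le cT/\log^3T$.

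1. For every randomized $(G,K)$-algorithm with
$$K\le\frac{c\,T^{4/3}}{G^{1/3}\log T},$$
there is an $f\in\mathcal F_d$ on which the output is $\epsilon$-stationary with probability at most $1/5$.

2. For every deterministic $(G,K)$-algorithm with
$$K\le\frac{c\,T^2}{G\log^{3/2}T},$$
there is an $f\in\mathcal F_d$ on which the output is not $\epsilon$-stationary.

**Remark 4.6.** The theorem applies to (1.2) for every $\epsilon_H$. By Lemma 4.1, its proof is unchanged if all queries also return $\nabla^pf(\mathbf x)$ for every $p\ge3$. The range of $G$ is essentially complete: at its upper end, part 1 gives $K=\Omega(T)$, and $O(T)$ queries suffice for cubic regularization.

**Remark 4.7.** Some assumption on the dimension is necessary, because $d+1$ function values approximate a gradient by finite differences.

## 5 Matching Upper Bounds

In this section we show that the savings left open by Theorem 4.5 can be attained. We work in the regime $\epsilon\le\epsilon_H^2/(16\rho)$ considered by Yu et al. (2017).

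### 5.1 Algorithm

The algorithm maintains an estimate $\mathbf g$ of the current gradient. When $\mathbf g$ is small, it looks for negative curvature by the Lanczos method, and checks the candidate with one more product.

**Lemma 5.1** (Kuczyński and Woźniakowski (1992)). Let $\mathbf H\in\mathbb R^{d\times d}$ be symmetric with $\|\mathbf H\|\le L$, and let $\epsilon_H\le L$. There is a randomized procedure ApproxNC$(\mathbf H,\delta)$ that uses $O(\sqrt{L/\epsilon_H}\log(2d/\delta))$ products with $\mathbf H$, and returns either $\bot$ or a unit vector $\mathbf v$ with $\mathbf v^\top\mathbf H\mathbf v\le-\epsilon_H/2$. If $\lambda_{\min}(\mathbf H)<-\epsilon_H$, it returns $\bot$ with probability at most $\delta$.

When $\mathbf g$ is large, the algorithm takes a short step in a Krylov space, in the spirit of the capped conjugate gradient method of Royer et al. (2020). Put $r=\sqrt{\epsilon/\rho}/20$.

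**Lemma 5.2.** Let $\mathbf H$ be symmetric with $\|\mathbf H\|\le L$, let $\|\mathbf g\|>\epsilon/2$, and write $Q(\mathbf s)=\mathbf g^\top\mathbf s+\frac12\mathbf s^\top\mathbf H\mathbf s$. There is a deterministic procedure Krylov$(\mathbf H,\mathbf g)$ that uses $O(1+\sqrt\kappa)$ products with $\mathbf H$ and returns $\mathbf s$ with $0<\|\mathbf s\|\le r$ such that either

- (a) $Q(\mathbf s)\le-\epsilon r/96$, or
- (b) $Q(\mathbf s)\le0$ and $\|\mathbf g+\mathbf H\mathbf s\|\le\epsilon/4$.

Each step is cut into *moves* of length at most $r$, and $\mathbf g$ is carried along each move by stratified sampling. The true gradient is evaluated once every $M$ moves. Given a gradient budget $G$ and a failure probability $\delta\in(0,1)$, we set

$$J=\lceil3000T\rceil+1,\qquad M=\lfloor J/G\rfloor+1,\qquad b=\big\lceil(M\log(4G/\delta))^{1/3}\big\rceil,\qquad\eta=\frac{\epsilon_H}{2\rho}.$$

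---

**Algorithm 1** GOSE with Lazy Gradients

1: $\mathbf x\leftarrow\mathbf 0$, $\mathbf g\leftarrow\nabla f(\mathbf 0)$, $j\leftarrow0$
2: **loop**
3: $\quad$ **if** $\|\mathbf g\|>\epsilon/2$ **then** $\mathbf s\leftarrow\text{Krylov}(\nabla^2f(\mathbf x),\mathbf g)$
4: $\quad$ **else**
5: $\qquad\mathbf v\leftarrow\text{ApproxNC}\big(\nabla^2f(\mathbf x),\delta/(2J+2)\big)$
6: $\qquad$ **if** $\mathbf v=\bot$ **then return** $\mathbf x$
7: $\qquad\mathbf s\leftarrow\pm\eta\mathbf v$, with the sign chosen so that $\mathbf g^\top\mathbf s\le0$
8: $\quad\nu\leftarrow\lceil\|\mathbf s\|/r\rceil$, $\ \mathbf u\leftarrow\mathbf s/(\nu b)$
9: $\quad$ **if** $j+\nu>J$ **then** abort with output $\mathbf x$
10: $\quad$ **repeat** $\nu$ times
11: $\qquad$ **repeat** $b$ times
12: $\qquad\quad$ draw $U\sim\text{Unif}[0,1]$; $\ \mathbf g\leftarrow\mathbf g+\nabla^2f(\mathbf x+U\mathbf u)\mathbf u$; $\ \mathbf x\leftarrow\mathbf x+\mathbf u$
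13: $\qquad j\leftarrow j+1$; **if** $M$ divides $j$ **then** $\mathbf g\leftarrow\nabla f(\mathbf x)$

---

The *deterministic variant* takes $b=M$ and $U=0$, and replaces lines 5–7 by "**return** $\mathbf x$".

### 5.2 Runtime Analysis

The estimate stays accurate between gradient evaluations.

**Lemma 5.3.** Let $f\in\mathcal F_d$. Algorithm 1 evaluates at most $G$ gradients. With probability at least $1-\delta/2$, the bound $\|\mathbf g-\nabla f(\mathbf x)\|\le\epsilon/400$ holds after every move. For the deterministic variant it always holds.

Together with Lemmas 5.1 and 5.2, this gives the following guarantee.

**Theorem 5.4.** Let $f\in\mathcal F_d$, $4\sqrt{\rho\epsilon}\le\epsilon_H\le L$ and $1\le G\le T$.

1. With probability at least $1-\delta$, Algorithm 1 returns a point satisfying (1.2), using at most $G$ gradients and
$$O\left(\frac{T^{4/3}}{G^{1/3}}\log^{1/3}\frac{4G}{\delta}+T\sqrt\kappa+\min\Big\{1+\frac{\rho^2\Delta_f}{\epsilon_H^3},N_\epsilon\Big\}\sqrt{\frac L{\epsilon_H}}\,\log\frac{2dT}\delta\right)$$
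Hessian-vector products. Here $N_\epsilon$ is the number of times the iterates enter the region $\|\mathbf g\|\le\epsilon/2$. On every execution, the number of products is $\widetilde O(T^{4/3}G^{-1/3}+T\sqrt\kappa)$.

2. The deterministic variant returns an $\epsilon$-stationary point, using at most $G$ gradients and $O(T^2/G+T\sqrt\kappa)$ Hessian-vector products.

**Remark 5.5.** In the model of Definition 3.2, lines 3 and 5 cost one curvature query, and there are $O(T)$ iterations. So throughout the range of Theorem 4.5, the optimal $K$ is $\widetilde\Theta(T^{4/3}G^{-1/3})$ for randomized algorithms and $\widetilde\Theta(T^2/G)$ for deterministic ones. With Hessian-vector products, the bounds match whenever these quantities are at least $T\sqrt\kappa$. They equal $T\sqrt\kappa$ at $G=T/\kappa^{3/2}$ and $G=T/\sqrt\kappa$ respectively, which gives the entries $\epsilon^{-3/4}$ and $\epsilon^{-5/4}$ of Table 1.

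**Remark 5.6.** Suppose that $1\le\mathbb T_g/\mathbb T_h\le T^{4/3}$. With $G=\lfloor T(\mathbb T_h/\mathbb T_g)^{3/4}\rfloor$, the time spent on oracle calls is

$$\widetilde O\big(T\,\mathbb T_g^{1/4}\mathbb T_h^{3/4}+T\sqrt\kappa\,\mathbb T_h\big),$$

compared with $\widetilde O(T\,\mathbb T_g+T\sqrt\kappa\,\mathbb T_h)$ for FastCubic. The first term is necessary. Indeed, a method with oracle time at most $\mathbb T$ is a $(G,K)$-algorithm with $G=\max\{1,\lfloor\mathbb T/\mathbb T_g\rfloor\}$ and $K=\lfloor\mathbb T/\mathbb T_h\rfloor$. Theorem 4.5 forces $G=\widetilde\Omega(T)$ or $GK^3=\widetilde\Omega(T^4)$. In the stated range, either one implies $\mathbb T=\widetilde\Omega(T\,\mathbb T_g^{1/4}\mathbb T_h^{3/4})$. The gain requires gradients to cost much more than products. There is none when products are computed from gradients, as in finite differencing or automatic differentiation.

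## 6 Conclusions and Future Work

We characterized, up to logarithmic factors, how many gradient computations can be saved by spending curvature computations. At the total cost $\widetilde O(\epsilon^{-7/4})$ of Yu et al. (2017), the number of gradients can be reduced to about $\epsilon^{-3/4}$ and no further. It remains open to close the logarithmic gaps, to find the trade-off in dimensions below $T^2$, and to treat stochastic and finite-sum objectives.

## A Proofs for the Lower Bounds

### A.1 Proof of Lemma 4.1

*Proof.* We have $\varphi'(t)=\chi(t)-2\chi(t-n)+\chi(t-2n)$, and

$$|\varphi|\le n,\qquad|\varphi'|\le1,\qquad|\varphi^{(p)}|\le C\quad(2\le p\le4). \tag{A.1}$$

The function $\varphi$ and all its derivatives vanish outside $(0,2n+1)$. The derivatives of order at least two vanish outside $(0,1)\cup(n,n+1)\cup(2n,2n+1)$.

Fix $\mathbf w$ and let $t=\langle\mathbf w,\mathbf x\rangle/\tau$. The term $(\mathbf w,s,i)$ contributes to $\Phi$ or its derivatives at $\mathbf x$ only if $t\in(3ns-n,3ns+2n)$. These intervals are disjoint for distinct $s\in\mathbb Z$. The term contributes to a derivative of order at least two only if $\lfloor t\rfloor=3ns-i+jn$ for some $j\in\{0,1,2\}$. Every integer has exactly one such representation with $s\in\mathbb Z$ and $i\in[n]$. Reducing this $s$ modulo $S$ defines $(s_{\mathbf w},i_{\mathbf w})$ and proves the first two claims.

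At $\mathbf x=\mathbf c_s$ we have $t=3ns$ for every $\mathbf w$. Only the terms with index $s$ contribute, and $\varphi'(i)=1$ for $i\in[n]$. This gives (4.6). □

### A.2 Proof of Lemma 4.2

*Proof.* Write $V_s=W_{s+1}-W_s$. We use the following consequences of the definitions.

- $|V_s|\le2Y$ and $\|\nabla V_s\|\le4R$. Also $\nabla V_s=\mathbf 0$ unless $sD-2R\le x_1\le(s+1)D+2R$.
- $\psi_s$ is supported within distance $R/4+20<R$ of $\mathbf c_s$, so the locks have disjoint supports. Also $\|\nabla\psi_s\|\le1/5$.
- $0\le a'\le2/Y$, and $a'=0$ outside $[2,Y+2]$.
- $\sigma$ is nonincreasing, $\sigma'=-6$ on $[2,Y+2]$, and $-6(Y+2)\le\sigma\le0$.
- $\omega$ is nonincreasing, $\omega'=-2$ on $[-1,2]$, and $-10\le\omega\le0$.

*Part 1.* We have $h(t)=R^2h_1(t/R)$ for a fixed function $h_1$ that is quadratic near zero and affine far from zero. Hence the second and third derivatives of each $W_s$ are bounded by a universal constant. The same holds for $\Phi$, by (4.4), and for the separable sum $\sum_sq(\mathbf z_s)$.

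Regard $E_s$ as a function of $(\mathbf x,y_{s-1},y_s,y_{s+1})$. Since $|a^{(i)}|\le C/Y$ for $1\le i\le3$, all its partial derivatives of orders one to three are bounded by $C$, except possibly $\nabla_{\mathbf x}E_s$. The maps $\mathbf z_j\mapsto y_j$ have derivatives of orders one to three bounded by $C$. The variable $\mathbf x$ is not transformed, so $\nabla_{\mathbf x}E_s$ does not occur in the chain rule for orders two and three.

Let $\iota_s$ be the indicator of $|x_1-sD|\le2D$. If $\iota_s=0$, then $E_s$ is locally independent of $\mathbf x$. So for $p\in\{2,3\}$, the $p$-th derivative of $E_s$ along a unit vector $(\mathbf v,\mathbf v_1,\dots,\mathbf v_S)$ has absolute value at most

$$C\big(\iota_s\|\mathbf v\|^p+\|\mathbf v_{s-1}\|^p+\|\mathbf v_s\|^p+\|\mathbf v_{s+1}\|^p\big),$$

where $\mathbf v_0=\mathbf v_{S+1}=\mathbf 0$. Since $\sum_s\iota_s\le5$, the sum over $s$ is bounded by a universal constant.

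*Part 2.* At the origin every $E_s$ is nonpositive, so $F(\mathbf 0)\le Y+h(D)\le3Y$. Everywhere, $W_1\ge0$, $q\ge0$, and $E_s\ge-6(Y+2)-2Y-20\ge-9Y$. Thus $\inf F\ge-Y-9SY$, and the gap is at most $13SY$.

*Part 3.* Consider a point with $\|\nabla F\|\le1/4$, and put $\mu_s=-\partial_{y_s}\sum_jE_j$. The gates are nondecreasing in each $y_s$, and $\omega\le0$. Therefore

$$\mu_s\ge\big[-\sigma'(y_s)-a'(y_s)V_s\big]-\Gamma_s\,\omega'(y_s).$$

The bracket is at least $6-4=2$ on $[2,Y+2]$ and nonnegative elsewhere. Hence

$$\mu_s\ge0,\qquad\mu_s\ge2\ \text{ if }y_s\in[2,Y+2],\qquad\mu_s\ge2\Gamma_s\ \text{ if }y_s\in[-1,2]. \tag{A.2}$$

With $\widehat{\mathbf z}_s=\mathbf z_s/\sqrt{1+\|\mathbf z_s\|^2}$, we have

$$\nabla_{\mathbf z_s}F=(1+\mu_s)\widehat{\mathbf z}_s-2\mu_s\mathbf u_s.$$

This vector has norm at least $\mu_s-1$, so $\mu_s<2$ for every $s$.

Suppose that $y_s\le-1$. Since $|y_s|\le3\|\mathbf z_s\|$, we get $\|\mathbf z_s\|\ge1/3$ and $\|\widehat{\mathbf z}_s\|^2\ge1/10$. Also $2\langle\mathbf u_s,\mathbf z_s\rangle\le q(\mathbf z_s)\le\|\mathbf z_s\|$. Writing $\mathbf v=(1+\mu_s)\widehat{\mathbf z}_s$ and $t=2\mu_s\ge0$, we obtain

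$$\|\nabla_{\mathbf z_s}F\|^2\ge\|\mathbf v\|^2-t\|\mathbf v\|+t^2\ge\tfrac34\|\mathbf v\|^2\ge\tfrac3{40}>\tfrac1{16},$$

a contradiction. By (A.2), each $y_s$ with $s\in[S]$ therefore lies in $(-1,2)\cup(Y+2,\infty)$. Moreover, $y_s<2$ implies $\Gamma_s<1$, which in turn implies $y_{s+1}<2$.

Now assume $y_S<2$, and let $s\in[S]$ be the first index with $y_s<2$. Then $a(y_j)=1$ for $1\le j<s$ and $a(y_j)=0$ for $j\ge s$. The wells telescope, giving

$$\nabla_{\mathbf x}F=\nabla\Phi(\mathbf x)+\nabla W_s(\mathbf x)+\sum_j\chi(y_{j-1}-2)\,\omega(y_j)\nabla\psi_j(\mathbf x).$$

The last sum has at most one nonzero term, of norm at most $2$. Thus $\|\nabla\Phi(\mathbf x)+\nabla W_s(\mathbf x)\|\le9/4$, and $\|\nabla W_s(\mathbf x)\|\le R/4+9/4<R$. By the definition of $h$, this forces $\nabla W_s(\mathbf x)=\mathbf x-\mathbf c_s$, so $\|\mathbf x-\mathbf c_s\|<R$. By (4.4),

$$\|\mathbf x-\mathbf p_s\|\le\|\mathbf x-\mathbf c_s+\nabla\Phi(\mathbf x)\|+\|\nabla\Phi(\mathbf x)-\nabla\Phi(\mathbf c_s)\|\le9/4+1<10.$$

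Hence $\psi_s(\mathbf x)=1$. Since $y_{s-1}\ge3$, we get $\Gamma_s\ge1$, a contradiction. □

### A.3 A Truncated Oracle

Lemmas 4.3 and 4.4 use the same simulation. A gradient query *marks* the $mn$ coefficients in the first item of Lemma 4.1, and a curvature query marks the $m$ coefficients in the second. Marks are permanent. We treat the output as a last query, which marks nothing and receives no answer.

A stage is *heavy* if more than $mn/2$ of its coefficients are marked. At most $m(K+nG)\le2mnG$ coefficients are ever marked, so fewer than $4G<S$ stages become heavy. The *level* of a query is the largest $\ell\ge0$ such that stages $1,\dots,\ell$ are all heavy once its own marks are added. Levels are nondecreasing and smaller than $S$.

The truncated oracle answers a query of level $\ell$ according to

$$F_\ell=\Phi+W_1+\sum_{s=1}^Sq(\mathbf z_s)+\sum_{s=1}^{\ell}E_s,\qquad\text{with }y_{\ell+1}\text{ replaced by }0.$$

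The function $F_\ell-\Phi$ depends only on $\mathbf u_s$ and $\mathbf p_s$ for $s\le\ell$. By (4.6), it is determined by the keys and coefficients of these stages.

A query of level $\ell$ *hits a key* if $y_j\ge1$ for some $j>\ell$. It *hits the lock* if $\|\mathbf x-\mathbf p_{\ell+1}\|\le20$.

**Lemma A.1.** If the run against the truncated oracle has no hit, then it coincides with the run on $F$, and its output has $y_S<1$.

*Proof.* Near a query of level $\ell$ with no hit, we have $y_j<1$ for all $j>\ell$, and $\psi_{\ell+1}=0$. Hence $\sigma(y_j)=a(y_j)=\Gamma_j=0$, and so $E_j=0$, for all $j>\ell$. The remaining links depend on $y_{\ell+1}$ only through $\chi(y_{\ell+1}-1)=0$. Thus $F=F_\ell$ near the query, and the two runs agree by induction. The output has level less than $S$ and hits no key, so $y_S<1$. □

Finally, $y_j\ge1$ implies $\langle\mathbf u_j,\mathbf z_j\rangle>\|\mathbf z_j\|/2$. For fixed $\mathbf z_j$ and a uniformly random key, Hoeffding's inequality gives

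$$\Pr(y_j\ge1)\le e^{-k/8}. \tag{A.3}$$

There are at most $K+G+1\le k$ queries and $S\le k$ keys, and $k\ge40^6$.

### A.4 Proof of Lemma 4.3

*Proof.* Draw independent uniform keys. Independently, let $\boldsymbol\xi=80\sqrt{mn/k}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is a standard Gaussian vector in $\mathbb R^{mnS}$.

*Admissibility.* Put $\theta_0=n$, $\theta_1=1$, and $\theta_2=\theta_3=\theta_4=n^{-1/2}$. By Section A.1, for each $\mathbf w$ at most $n$ terms contribute to $\nabla^p\Xi(\mathbf x)$ when $p\le1$, and at most one when $p\ge2$. The contributing terms have distinct coefficients. Let $0\le p\le4$, and let $\mathbf v_1,\dots,\mathbf v_p$ lie in the unit ball. By (A.1),

$$\mathbb E\big(\nabla^p\Xi(\mathbf x)[\mathbf v_1,\dots,\mathbf v_p]\big)^2\le\frac{C\theta_p^2}{k}\,\mathbb E_{\mathbf w}\prod_{j=1}^p\langle\mathbf w,\mathbf v_j\rangle^2\le\frac{C\theta_p^2}{k}. \tag{A.4}$$

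The last step uses the inequalities of Hölder and Khintchine. By symmetry, fixing $w_1=1$ does not change the law of $|\langle\mathbf w,\mathbf v\rangle|$.

For $p\le3$, consider the centered Gaussian process $X_p(\mathbf x,\mathbf v)=\nabla^p\Xi(\mathbf x)[\mathbf v,\dots,\mathbf v]$ with $\|\mathbf v\|\le1$. The field $\Xi$ has period $3nS$ in every coordinate, so we may restrict $(\mathbf x,\mathbf v)$ to a ball of radius $k^2$ in $\mathbb R^{2k}$. Differentiating along segments, and using (A.4) and $\theta_{p+1}\le\theta_p$, gives

$$\|X_p(\mathbf x,\mathbf v)-X_p(\bar{\mathbf x},\bar{\mathbf v})\|_{L^2}\le\frac{C\theta_p}{\sqrt k}\min\big\{1,\ \|\mathbf x-\bar{\mathbf x}\|+\|\mathbf v-\bar{\mathbf v}\|\big\}.$$

Dudley's inequality bounds the expected supremum of a centered Gaussian process by $C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number in the $L^2$ metric (Vershynin, 2018, Theorem 8.1.3). For $t\le1$, our index set is covered by $(Ck^2/t)^{2k}$ Euclidean balls of radius $t$. Applying the inequality to $\pm X_p$ yields

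$$\mathbb E\sup|X_p|\le\frac{C\theta_p}{\sqrt k}\Big(1+\int_0^1\sqrt{2k\log(Ck^2/t)}\,dt\Big)\le C\theta_p\sqrt{\log k}.$$

By Markov's inequality, (4.3) holds with probability at least $9/10$ if $C_1$ is large enough. We do not condition on this event in what follows.

*Hits.* Run the algorithm against the truncated oracle. After a query of level $\ell$, let $\mathcal I$ consist of the seed, the marked coefficients, the values of $\Phi$ at all curvature queries so far, and the keys and coefficients of stages $1,\dots,\ell$. This information determines all queries and answers so far, and hence the next query.

Each update of $\mathcal I$ reveals some keys and some linear functionals of $\boldsymbol\zeta$, and the previous information determines which ones. So, by induction, the conditional law given $\mathcal I$ is as follows. The keys $\mathbf u_j$ with $j>\ell$ are uniform. The vector $\boldsymbol\zeta$ is Gaussian with covariance $\mathbf I-\mathbf P$, where $\mathbf P$ is the orthogonal projection onto the span of the revealed functionals. By (A.3), the query hits a key with probability at most $Se^{-k/8}$.

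Let $s=\ell+1$. By (4.6), $\nabla\Phi(\mathbf c_s)=80k^{-1/2}\mathbf A\boldsymbol\zeta$, where column $(\mathbf w,s,i)$ of $\mathbf A$ is $\mathbf w/\sqrt{mn}$ and the columns of other stages vanish. We have $\mathbf A\mathbf A^\top=\mathbf I$, and each nonzero column has squared norm $k/(mn)$.

Write $\mathbf P=\mathbf P_0+\mathbf P_1$, where $\mathbf P_0$ projects onto the revealed coordinates and $\mathbf P_1$ is an orthogonal projection of rank at most $K$. Stage $s$ is not heavy, so $\operatorname{tr}(\mathbf A\mathbf P_0\mathbf A^\top)\le k/2$. Also $\operatorname{tr}(\mathbf A\mathbf P_1\mathbf A^\top)\le K\le k/15$. Given $\mathcal I$, the vector $\mathbf Z=\sqrt k\,(\mathbf x-\mathbf p_s)/80$ is therefore Gaussian, with covariance

$$\boldsymbol\Sigma=\mathbf A(\mathbf I-\mathbf P)\mathbf A^\top,\qquad\mathbf 0\preceq\boldsymbol\Sigma\preceq\mathbf I,\qquad\operatorname{tr}\boldsymbol\Sigma\ge k/4.$$

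Whatever its mean, $\mathbb E[e^{-\|\mathbf Z\|^2/2}\mid\mathcal I]\le\det(\mathbf I+\boldsymbol\Sigma)^{-1/2}\le2^{-k/8}$, since $1+t\ge2^t$ on $[0,1]$. The query hits the lock exactly when $\|\mathbf Z\|^2\le k/16$. By Markov's inequality, this has probability at most $e^{k/32}2^{-k/8}\le e^{-k/20}$.

*Conclusion.* Some query has a hit with probability at most $k^2e^{-k/8}+ke^{-k/20}<1/10$. By Lemma A.1, with probability at least $4/5$ the coefficients are admissible and the output on $F$ has $y_S<1$. Averaging over coefficients and keys gives one admissible instance on which the output has $y_S<1$ with probability at least $4/5$. □

### A.5 Proof of Lemma 4.4

*Proof.* Draw independent uniform keys, and run the algorithm against the truncated oracle, starting from $\boldsymbol\xi=\mathbf 0$. Each stage is *filled* exactly once. If a query makes a stage heavy, we fill that stage before answering. When the output arrives, we fill all remaining stages.

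*Filling stage $s$.* Let $\mathcal U$ be the set of pairs $(\mathbf w,i)$ for which $\xi_{\mathbf w,s,i}$ was unmarked before the current query. Then $|\mathcal U|\ge mn/2$. The matrix

$$\boldsymbol\Sigma_s=\frac1{mn}\sum_{(\mathbf w,i)\in\mathcal U}\mathbf w\mathbf w^\top$$

satisfies $\mathbf 0\preceq\boldsymbol\Sigma_s\preceq\mathbf I$ and $\operatorname{tr}\boldsymbol\Sigma_s\ge k/2$. Hence its eigenvectors with eigenvalue at least $1/4$ span a space of dimension at least $k/3=5nG$. We set

$$\xi_{\mathbf w,s,i}=100\langle\mathbf w,\mathbf v_s\rangle\qquad\text{for }(\mathbf w,i)\in\mathcal U,$$

where $\mathbf v_s$ is a unit vector in that space such that:

1. the value of $\Phi$ at every earlier query is unchanged;
2. $\langle\boldsymbol\Sigma_s\mathbf v_s,\mathbf x-\mathbf c_s\rangle=0$ for every query so far, including the current one.

These are at most $2(K+G+1)<5nG$ homogeneous linear conditions, so $\mathbf v_s$ exists. We select it by a fixed rule.

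*Consistency.* Filling preserves the coefficients marked by earlier queries, the values of $\Phi$ at those queries, and all stages filled before. By Lemma 4.1, it changes no earlier answer. So the run is the run against the truncated oracle for the final coefficients.

*Hits.* By (4.6), $\nabla\Phi(\mathbf c_s)=100\boldsymbol\Sigma_s\mathbf v_s$, which has norm at least $25$. By condition 2, $\|\mathbf x-\mathbf p_s\|\ge25$ for every query made up to the time that stage $s$ is filled. At a query of level $\ell$, stage $\ell+1$ is not heavy, so it was not filled at an earlier query. Hence no query hits the lock.

Up to a query of level $\ell$, the process has read only the keys $\mathbf u_1,\dots,\mathbf u_\ell$. By (A.3), some query hits a key with probability at most $k^2e^{-k/8}<1$. Fix keys for which this does not happen. By Lemma A.1, the output on $F$ has $y_S<1$.

*Admissibility.* Let $B(\mathbf w)=\max_{s\in[S]}|\langle\mathbf w,\mathbf v_s\rangle|$. Hoeffding's inequality and a union bound give $\mathbb E_{\mathbf w}B(\mathbf w)^2\le C\log S$. Put $\theta_0=n$, $\theta_1=1$, and $\theta_2=\theta_3=1/n$. For $p\le3$ and a unit vector $\mathbf v$, we count the contributing terms as in Section A.4 and apply the inequalities of Cauchy–Schwarz and Khintchine:

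$$\big|\nabla^p\Xi(\mathbf x)[\mathbf v,\dots,\mathbf v]\big|\le C\theta_p\,\mathbb E_{\mathbf w}\big[B(\mathbf w)|\langle\mathbf w,\mathbf v\rangle|^p\big]\le C\theta_p\sqrt{\log S}.$$

Since $S\le k$, this gives (4.3) if $C_1$ is large enough. □

### A.6 Proof of Theorem 4.5

*Proof.* Let $C_2=\max\{40,\sqrt2C_1\}$ and $c_1=1/(1560\sqrt{C_0})$. Choose

$$R=C_2\sqrt{\log T},\qquad\beta=\frac{c_1T}{GR^{3/2}},\qquad n=\big\lfloor\beta^{2/(2-\alpha)}\big\rfloor.$$

The exponent $2/(2-\alpha)$ is $4/3$ in part 1 and $2$ in part 2. If $c$ is small enough, then $G\le cT/\log^3T$ gives $\beta\ge2R^{9/2}$. Hence $n\ge\frac12\beta^{2/(2-\alpha)}\ge R^6$, and

$$nG\ge\frac{c_1^{4/3}T^{4/3}}{2G^{1/3}R^2}\ \ \text{in part 1},\qquad nG\ge\frac{c_1^2T^2}{2GR^3}\ \ \text{in part 2}.$$

So $K\le nG$ in both parts, again for small $c$. The dimension of $F$ is $k(S+1)\le90nG^2\le90\beta^2G^2\le T^2\le d$. In particular $R\ge C_1\sqrt{\log k}$, so Lemmas 4.3 and 4.4 apply. Moreover,

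$$SY=15\,GR^{3/2}n^{1-\alpha/2}\le15c_1T.$$

Put $r_0=2\sqrt{C_0\epsilon/\rho}$ and $f(\cdot)=4\epsilon r_0F(\cdot/r_0)$, and let $f$ ignore any remaining coordinates of $\mathbb R^d$. For admissible coefficients and $\kappa\ge2\sqrt{C_0}$, Lemma 4.2 gives

$$\|\nabla^2f\|\le2\sqrt{C_0\rho\epsilon}\le L,\qquad\|\nabla^3f\|\le\rho,\qquad f(\mathbf 0)-\inf f\le104\sqrt{C_0}\,\frac{SY}{T}\Delta_f\le\Delta_f.$$

Thus $f\in\mathcal F_d$. An algorithm for $f$ yields an algorithm for $F$ with the same budgets, and the $\epsilon$-stationary points of $f$ correspond to the points with $\|\nabla F\|\le1/4$. By Lemma 4.2, these have $y_S\ge2$. Lemmas 4.3 and 4.4 now give parts 1 and 2. □

## B Proofs for the Upper Bounds

### B.1 Proof of Lemma 5.2

*Proof.* Let $\gamma=\epsilon/(12r)=\frac53\sqrt{\rho\epsilon}$ and $t=\lceil\sqrt{L/\gamma}\,\rceil$. With $t+1$ products we compute $\mathcal V=\operatorname{span}\{\mathbf g,\mathbf H\mathbf g,\dots,\mathbf H^t\mathbf g\}$ and the compression $\mathbf H_{\mathcal V}$ of $\mathbf H$ to $\mathcal V$. No further products are needed. Note that $\gamma r^2/8=\epsilon r/96$.

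If $\mathbf H_{\mathcal V}$ has an eigenvalue at most $-\gamma$, let $\mathbf s$ be a corresponding eigenvector of length $r$ with $\mathbf g^\top\mathbf s\le0$. Then $Q(\mathbf s)\le-\gamma r^2/2$, and (a) holds.

Otherwise $\mathbf A=\mathbf H_{\mathcal V}+2\gamma\mathbf I$ has its spectrum in $[\gamma,\Lambda]$, where $\Lambda=L+2\gamma$. Put $\mathcal E=\mathbf g^\top\mathbf A^{-1}\mathbf g$. Then $\|\mathbf A^{-1}\mathbf g\|^2\le\mathcal E/\gamma$, and $Q(\mathbf s)\le\mathbf g^\top\mathbf s+\frac12\mathbf s^\top\mathbf A\mathbf s$ on $\mathcal V$.

If $\mathcal E\ge\gamma r^2/4$, take $\mathbf s=-\vartheta\mathbf A^{-1}\mathbf g$ with $\vartheta=\sqrt{\gamma r^2/(4\mathcal E)}\le1$. Then $\|\mathbf s\|\le r/2$ and

$$Q(\mathbf s)\le-\vartheta\mathcal E+\vartheta^2\mathcal E/2\le-\vartheta^2\mathcal E/2=-\gamma r^2/8,$$

so (a) holds.

If $\mathcal E<\gamma r^2/4$, we use the classical Chebyshev residual polynomial (see Nemirovsky, 1992), defined by

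$$P(\Lambda\sin^2\phi)=\frac{\sin((2t+1)\phi)}{(2t+1)\sin\phi}.$$

It has degree $t$ and $P(0)=1$. On $[0,\Lambda]$ it satisfies $|P(\lambda)|\le1$ and $\lambda P(\lambda)^2\le\Lambda/(2t+1)^2\le\gamma$. Take $\mathbf s=-(\mathbf I-P(\mathbf A))\mathbf A^{-1}\mathbf g$. Then $\|\mathbf s\|\le2\sqrt{\mathcal E/\gamma}\le r$ and

$$Q(\mathbf s)\le\tfrac12\mathbf g^\top\mathbf A^{-1}\big(P(\mathbf A)^2-\mathbf I\big)\mathbf g\le0.$$

Since $\mathbf s\in\operatorname{span}\{\mathbf g,\dots,\mathbf H^{t-1}\mathbf g\}$, we have $\mathbf H\mathbf s=\mathbf H_{\mathcal V}\mathbf s$. Therefore

$$\|\mathbf g+\mathbf H\mathbf s\|=\|P(\mathbf A)\mathbf g-2\gamma\mathbf s\|\le\sqrt{\gamma\mathcal E}+2\gamma r\le3\gamma r=\epsilon/4,$$

and (b) holds. Each of (a) and (b) implies $\mathbf s\ne\mathbf 0$. □

### B.2 Proof of Lemma 5.3

*Proof.* There are at most $J$ moves and $M>J/G$, so at most $1+\lfloor J/M\rfloor\le G$ gradients are evaluated.

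Put $e=\epsilon/400=\rho r^2$. One execution of line 12 changes the error $\mathbf g-\nabla f(\mathbf x)$ by

$$\nabla^2f(\mathbf x+U\mathbf u)\mathbf u-\int_0^1\nabla^2f(\mathbf x+t\mathbf u)\mathbf u\,dt.$$

Since $\|\mathbf u\|\le r/b$, this increment has norm at most $\rho\|\mathbf u\|^2/2\le e/(2b^2)$. Each gradient evaluation resets the error to zero, and at most $Mb$ increments occur before the next reset or the end of the run. In the deterministic variant $b=M$, so the error never exceeds $e/2$.

In the randomized algorithm, each increment has conditional mean zero. By Pinelis (1994, Theorem 3.5), a Hilbert space martingale that starts at zero and has increments bounded by $a_1,a_2,\dots$ reaches norm $e$ with probability at most $2\exp(-e^2/(2\sum_ia_i^2))$. For the increments that follow one reset, this is at most $2\exp(-2b^3/M)\le\delta/(2G)$. A union bound over the resets completes the proof. □

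### B.3 Proof of Theorem 5.4

*Proof.* Every executed step makes at least one move, so there are at most $J+1$ iterations. By Lemmas 5.1 and 5.3, with probability at least $1-\delta$ no call to ApproxNC errs and the error in $\mathbf g$ is always at most $e=\epsilon/400$. We work on this event. With $\mathbf H=\nabla^2f(\mathbf x)$, every proposed step satisfies

$$f(\mathbf x+\mathbf s)-f(\mathbf x)\le Q(\mathbf s)+e\|\mathbf s\|+\rho\|\mathbf s\|^3/6. \tag{B.1}$$

*Large gradient region.* For $\|\mathbf s\|\le r$, the last two terms of (B.1) sum to at most $\epsilon r/300$. So a step of type (a) takes one move and decreases $f$ by at least $\epsilon r/96-\epsilon r/300\ge\epsilon r/150$. A step of type (b) takes one move and increases $f$ by at most $\epsilon r/300$. After it, the new estimate has norm at most

$$\|\mathbf g+\mathbf H\mathbf s\|+2e+\rho r^2/2<\epsilon/2,$$

so the next iteration is in the small gradient region.

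*Small gradient region.* The assumption $\epsilon_H\ge4\sqrt{\rho\epsilon}$ gives $\eta\ge40r$ and $\epsilon\eta\le\epsilon_H^3/(32\rho^2)$. Group each negative curvature step with the preceding step, if that step has type (b). The group takes at most $\eta/r+2\le2\eta/r$ moves. By (B.1), it decreases $f$ by at least

$$\frac{\epsilon_H\eta^2}4-\frac{\rho\eta^3}6-\frac{\epsilon\eta}{400}-\frac{\epsilon r}{300}\ge\frac{\epsilon_H^3}{24\rho^2}-\frac{\epsilon\eta}{100}\ge\frac{\epsilon_H^3}{32\rho^2}\ge\epsilon\eta. \tag{B.2}$$

As in Lemma 4.3 of Yu et al. (2017), the step also satisfies

$$\big|\mathbf v^\top\big(\nabla f(\mathbf x+\mathbf s)-\nabla f(\mathbf x)\big)\big|\ge\frac{\epsilon_H\eta}2-\frac{\rho\eta^2}2=\frac{\epsilon_H^2}{8\rho}\ge2\epsilon.$$

The new estimate therefore has norm at least $2\epsilon-\epsilon/2-2e>\epsilon/2$. Hence each entry into the small gradient region causes exactly one call to ApproxNC.

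*Termination.* Consider the steps proposed up to any iteration, including the last one. Except possibly for a final step of type (b), they split into steps of type (a) and the groups above. Each of these decreases $f$ by at least $\epsilon r/150$ per move, and their total decrease is at most $\Delta_f$. So the proposed steps take at most $150\Delta_f/(\epsilon r)+1=3000T+1\le J$ moves, and the algorithm never aborts. It returns in line 6, where $\|\nabla f(\mathbf x)\|\le\epsilon/2+e\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\epsilon_H$.

*Counting products.* Since $1\le G\le T$, we have $J=O(T)$ and $M=O(T/G)$. Line 12 uses at most $Jb=O(T^{4/3}G^{-1/3}\log^{1/3}(4G/\delta))$ products, and line 3 uses $O(T\sqrt\kappa)$. By (B.2), ApproxNC is called at most $\min\{1+32\rho^2\Delta_f/\epsilon_H^3,N_\epsilon\}$ times. On an arbitrary execution it is called at most $J+1$ times, and $L/\epsilon_H\le\kappa$. This proves part 1.

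In the deterministic variant the estimate is always accurate, and every step except possibly the last has type (a). The same count shows that it returns an $\epsilon$-stationary point without aborting. It uses at most $JM+O(T\sqrt\kappa)=O(T^2/G+T\sqrt\kappa)$ products, which proves part 2. □
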